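# Explaining First-Stage Decisions Without Ties: Sharp Scenario Counts and Optimality Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal first-stage decision of a linear two-stage stochastic program can be explained by reweighting a few of its scenarios. Under relatively complete and bounded recourse, Belfer, Brotcorne, Lefebvre and Roland showed that $\rho+1$ scenarios keep the decision optimal, where $\rho$ is a rank not exceeding the number $n_1$ of first-stage variables. The reduced program may, however, have many other optimal solutions. We strengthen their result under the same assumption, in the nontrivial case $\rho\ge1$. For every $j\ge1$, some $\rho+j$ scenarios keep all optimal decisions optimal and raise the dimension of the optimal set by at most $\max\{\rho-j,0\}$. This bound is tight, so $2\rho$ scenarios suffice, and can be necessary, to keep a unique optimum unique. We then study the margin of the decision, that is, the least rate at which the cost grows away from it. We show that $2\rho$ scenarios retain a fraction $1/(24\rho+12)$ of the margin in all norms at once, and that the order $1/\rho$ cannot be improved. For the $\ell_q$-norms with $1\le q\le2$ and any fixed $\delta>0$, at most $(2+\delta)\rho$ scenarios retain a fraction of order $1/\sqrt{n_1}$, which is optimal when $\rho=n_1$. The margin guarantees are existence results.

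**Keywords:** explainability, stochastic programming, scenario reduction, sharp minima, Minkowski sums

## 1 Introduction

A decision-maker who receives a plan from an optimization model usually wants to know why the alternatives are worse. A simplified model answers this question only if it still separates the plan from those alternatives. If it ranks many plans equally, or if a negligible change in the costs reverses its ranking, it says little about the recommendation.

Two-Stage Stochastic Programs (TSSPs) are natural candidates for such simplification, since their first-stage decision balances a large number of scenarios. Retrospective scenario reduction starts from an optimal decision $\tilde x$ and looks for a probability vector of small support under which $\tilde x$ is still optimal. Belfer et al. (Proposition 2.4) prove that $\rho+1$ scenarios always suffice, where $\rho$ is at most the number of first-stage variables. They also point out that the reduced program need not single out $\tilde x$. They leave open the pessimistic version of the problem, in which a reduction is judged by its worst optimal solution.

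This paper determines how many scenarios are needed to exclude such ties. It also measures how strongly a reduction of that size can favor $\tilde x$ over the other decisions.

### 1.1 Related Literature

Retrospective scenario reduction originates in the work of Rathi et al. (2024). Brahmbhatt and Avraamidou (2026) pursue a similar goal by grouping scenarios according to the critical regions of the recourse problem. To our knowledge, the bound of Belfer et al. is the best general guarantee for reweighting the scenarios of a linear TSSP. Three lines of work outside stochastic programming are close to ours.

The first is data selection. Hanneke et al. (2025) show that $d+1$ reweighted terms preserve the minimizer of a sum of strictly convex functions on $\mathbb R^d$. For minimum-norm least squares, they obtain a budget of $2d$ from the theorem of Steinitz (1916). Recourse functions are piecewise linear, so neither result applies to them. Neither result controls the growth of the reduced objective.

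The second is the quantitative Steinitz theorem of Bárány et al. (1982). If the convex hull of a set in $\mathbb R^d$ contains the unit ball, then the hull of at most $2d$ of its points contains a concentric ball whose radius depends only on $d$. Ivanov and Naszódi (2024) obtain a radius of order $d^{-2}$, and Ivanov (2026) studies a colorful version. In a convex hull, each point of the ball may use its own coefficients. In our problem, a single probability vector must serve for the whole ball. The relevant set is then a weighted Minkowski sum, which can be much smaller than the hull.

The third is sparsification. Batson et al. (2012) use barrier functions to sparsify sums of rank-one matrices. Friedland (2026) treats sums in convex cones under exact linear constraints, by analyzing a global optimum of a penalized barrier. Reis and Rothvoss (2026) approximate any zonotope in $\mathbb R^d$ within $1\pm\varepsilon$ by one with $O(d/\varepsilon^2)$ generators. These two recent bounds contain large or unspecified constants, whereas we work at the smallest feasible support and just above it.

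Our proofs draw on this literature. Maximizing a determinant and exchanging one column is the classical argument behind Auerbach's lemma and optimal design (Fedorov 1972). We couple it with a barrier that accounts for the probability mass needed to keep $\tilde x$ optimal. From Reis and Rothvoss (2026) we take the volume of a Minkowski difference as a certificate of containment, and its computation along chords.

### 1.2 Contributions

All results concern linear TSSPs with relatively complete and bounded recourse and $\rho\ge1$.

1. We determine the worst-case increase in the dimension of the optimal set for every budget of at least $\rho+1$ scenarios. The smallest budget gives a stronger form of the result of Belfer et al., and a budget of $2\rho$ preserves uniqueness.

2. We show that $2\rho$ scenarios retain a fraction $1/(24\rho+12)$ of the margin of $\tilde x$, simultaneously in every norm.

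3. For the $\ell_q$-norms with $1\le q\le 2$ and fixed $\delta>0$, we show that $(2+\delta)\rho$ scenarios retain a fraction of order $1/\sqrt{n_1}$.

4. We construct instances with $\rho=n_1$ on which both orders are attained.

Section 2 states the problem. Section 3 treats ties, Section 4 treats margins, and Section 5 lists open questions. The proofs are in Appendix A.

## 2 Explanations and Their Margins

Section 2.1 fixes the notation, which follows Belfer et al. Section 2.2 defines the quantities that a reduction should preserve.

### 2.1 Two-Stage Stochastic Programs

Let $S$ be a finite set of scenarios and let $X:=\{x\in\mathbb R^{n_1}_+:Ax=b\}$. For a probability vector $p$ on $S$, consider

$$
(\mathrm{TSSP}(p))\qquad \min_{x\in X}\ F_p(x):=c^\top x+\sum_{s\in S}p^sQ^s(x),
$$

where $Q^s(x):=\min\{(f^s)^\top y: W^sy=h^s-T^sx,\ y\ge0\}$. Its optimal set is $X^*(p)$, and $\operatorname{supp}(p):=\{s:p^s>0\}$. The following assumption holds throughout.

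**Assumption 2.1** (Relatively complete and bounded recourse). The value $Q^s(x)$ is finite for all $s\in S$ and $x\in X$.

Let $M$ be the matrix obtained by stacking the matrices $T^s$, and set

$$\rho:=\dim(M\ker A)\le n_1 .$$

If $\rho=0$, every $Q^s$ is constant on $X$, and any single scenario gives the same objective up to a constant. We therefore take $\rho\ge1$. We also exclude the trivial case where $X$ is a single point.

### 2.2 Problem Statement

Fix a probability vector $\tilde p$ and a decision $\tilde x\in X^*(\tilde p)$. Given a norm on $\mathbb R^{n_1}$, the *margin* of $\tilde x$ under $p$ is

$$
\mu(p):=\inf_{x\in X\setminus\{\tilde x\}}\frac{F_p(x)-F_p(\tilde x)}{\|x-\tilde x\|}.
$$

The decision $\tilde x$ is optimal if and only if $\mu(p)\ge0$. Since the problem is polyhedral, it is the unique optimum if and only if $\mu(p)>0$; the margin is then the modulus of a sharp minimum (Burke and Ferris 1993). In these terms, Belfer et al. guarantee $\mu(p)\ge0$ with $\rho+1$ scenarios.

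The margin also measures sensitivity to the first-stage costs. Define the *stability region*

$$
R(p):=\Big\{u\in\mathbb R^{n_1}:\ \tilde x\in\arg\min_{x\in X}\big(F_p(x)-u^\top x\big)\Big\}.
$$

If $B_*$ is the unit ball of the dual norm, then for every $\eta\ge0$,

$$
\mu(p)\ge\eta\iff \eta B_*\subseteq R(p). \tag{2.1}
$$

We seek a vector $p$ of small support that keeps $\tilde x$ optimal, adds few dimensions to the optimal set, and has a margin comparable to $\mu(\tilde p)$.

## 3 How Many Scenarios Remove the Ties?

Our first result bounds the ties that remain for each budget.

**Theorem 3.1.** *Let Assumption 2.1 hold. For every integer $j\ge1$, there is a probability vector $p$ with $|\operatorname{supp}(p)|\le\rho+j$ such that*

$$
X^*(\tilde p)\subseteq X^*(p)\qquad\text{and}\qquad \dim X^*(p)\le\dim X^*(\tilde p)+\max\{\rho-j,0\}.
$$

*In particular, $2\rho$ scenarios preserve the affine hull of the optimal set. If $X^*(\tilde p)=\{\tilde x\}$, they give $X^*(p)=\{\tilde x\}$.*

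The proof, in Appendix A.2, keeps at most $j$ scenarios whose kinks rule out independent directions. At most $\rho$ further scenarios then restore the optimality condition. The case $j=1$ contains Proposition 2.4 of Belfer et al., with the same number of scenarios. The case $j=\rho$ shows that a unique optimum is recovered exactly, in the pessimistic sense, by $2\rho$ scenarios.

A single instance shows that the bound is tight for all $j\le\rho$.

**Proposition 3.2.** *For every $n\ge1$, there is an instance with $n_1=\rho=n$, uniform $\tilde p$ and $X^*(\tilde p)=\{\tilde x\}$, in which every $p$ with $\tilde x\in X^*(p)$ satisfies*

$$|\operatorname{supp}(p)|\ge n+1\qquad\text{and}\qquad\dim X^*(p)\ge 2n-|\operatorname{supp}(p)|.$$

On this instance, every explanation with $\rho+1$ scenarios turns a unique optimum into an optimal set of dimension at least $\rho-1$.

When the optimum is not unique, no bound in terms of $\rho$ can guarantee $X^*(p)=X^*(\tilde p)$. Take $c=0$ and a polygon in the interior of $X=\mathbb R^2_+$. For each edge, let one scenario charge the violation of the corresponding inequality. Under uniform probabilities the optimal set is the polygon, and dropping any scenario enlarges it.

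## 4 How Much of the Margin Can Be Kept?

Theorem 3.1 keeps a positive margin positive, but gives no lower bound on it. Sections 4.1 and 4.2 give bounds that depend only on the dimensions and on the budget. Section 4.3 shows that their orders are optimal.

### 4.1 With $2\rho$ Scenarios

The following theorem is our main result.

**Theorem 4.1.** *Let Assumption 2.1 hold and let $\tilde x\in X^*(\tilde p)$. There is a probability vector $p$ with $|\operatorname{supp}(p)|\le2\rho$ such that*

$$
\frac{1}{12(2\rho+1)}\big(R(\tilde p)\cap-R(\tilde p)\big)\subseteq R(p).
$$

*Consequently, $\tilde x\in X^*(p)$, and the same vector $p$ satisfies, for every norm,*

$$
\mu(p)\ge\frac{\mu(\tilde p)}{12(2\rho+1)}.
$$

The proof, in Appendix A.4, selects at most $\rho$ weighted segments inside the subdifferentials of the recourse functions. Their sum should be large, but their midpoints must be offset by other scenarios, which consumes probability mass. We balance the two requirements by maximizing the product of a determinant and a barrier.

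The factor does not depend on $|S|$, on the smallest probability, or on the magnitude of the data. If $\tilde x$ is the unique optimum, every decision that is $\varepsilon$-optimal for the reduced program lies within distance $12(2\rho+1)\varepsilon/\mu(\tilde p)$ of $\tilde x$.

### 4.2 With Slightly More Scenarios

When $\rho$ is comparable to $n_1$, any fixed relative increase of the budget improves the order of the guarantee. The next result covers the Euclidean norm and the $\ell_1$-norm used by Belfer et al.

**Theorem 4.2.** *Let Assumption 2.1 hold, let $\tilde x\in X^*(\tilde p)$, and measure margins in the $\ell_q$-norm with $1\le q\le2$. For every integer $j\ge0$, there is a probability vector $p$ with $|\operatorname{supp}(p)|\le2\rho+j$ such that*

$$
\mu(p)\ge\frac1{32}\Big(\frac{j+1}{\rho+j+1}\Big)^2\,\frac{\mu(\tilde p)}{\sqrt{2n_1}}.
$$

For $j=\lfloor\delta\rho\rfloor$, the ratio in parentheses is at least $\delta/(1+\delta)$. The proof, in Appendix A.5, uses the same barrier and replaces the determinant by the volume of a Minkowski difference.

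### 4.3 Limits on the Retained Margin

**Proposition 4.3.** *Let $n\ge2$, and measure margins in the $\ell_q$-norm with $1\le q\le\infty$. There is an instance with $n_1=\rho=n$, uniform $\tilde p$ and $\mu(\tilde p)>0$ such that, for every $k\ge2n$ and every $p$ with $|\operatorname{supp}(p)|\le k$,*

$$
\frac{\mu(p)}{\mu(\tilde p)}\le\frac{6(k-2n+2)}{n-1}. \tag{4.1}
$$

*If $q\le2$, then also, for an absolute constant $C$,*

$$
\frac{\mu(p)}{\mu(\tilde p)}\le C\sqrt{\frac{\log(k/n)}{n}}. \tag{4.2}
$$

Theorems 4.1 and 4.2, together with Propositions 3.2 and 4.3 and the inequality $\rho\le n_1$, give three regimes.

**Corollary 4.4.** *Fix $q\in[1,2]$ and constants $2<C_1\le C_2$. Consider the TSSPs with $n$ first-stage variables that satisfy Assumption 2.1 and have a unique optimal first-stage decision. The fraction of the $\ell_q$-margin that $k$ scenarios can be guaranteed to retain is as follows.*

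| Budget | Guaranteed fraction |
|---|---|
| $k<2n$ | no positive fraction |
| $k=2n$ | $\Theta(1/n)$ |
| $C_1n\le k\le C_2n$ | $\Theta(1/\sqrt n)$ |

## 5 Discussion and Future Work

In the worst case, singling out a decision takes about twice as many scenarios as keeping it optimal. That budget already retains a fraction of the margin that depends only on $\rho$.

Several questions remain. First, the proofs of Theorems 4.1 and 4.2 use global maximizers of nonconcave functions, and do not provide polynomial-time algorithms. Second, for $k=2n+j$, our bounds do not determine the order of the retained fraction when $j$ is unbounded but $o(n)$. They also leave a factor of order $\sqrt{\log(k/n)}$ for superlinear budgets. Third, our probabilities are arbitrary real numbers, as in the result we strengthen. The guarantees do not cover the models of Belfer et al. that require multiples of $1/|S|$ or a prescribed clustering.

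## A Proofs

### A.1 Preliminaries on the Subgradients

We use the standard calculus of subdifferentials and relative interiors (Rockafellar 1970). In particular, the relative interior of a sum of convex sets is the sum of their relative interiors. The *direction space* of a convex set is the linear space parallel to its affine hull, and $h_K$ denotes the support function of $K$.

Let $P$ be the orthogonal projection onto $\ker A$, and let $V:=\operatorname{Im}(PM^\top)$. Then $\dim V=\operatorname{rank}(MP)=\rho$. By linear programming duality and Assumption 2.1, each scenario has a finite set $\Pi^s$ of dual solutions such that, for $x\in X$,

$$
Q^s(x)=\max_{\pi\in\Pi^s}\Big\{(h^s-T^s\tilde x)^\top\pi-\big(P(T^s)^\top\pi\big)^\top(x-\tilde x)\Big\}.
$$

Here we used $x-\tilde x\in\ker A$. We redefine $Q^s$ outside $X$ by this formula, which changes none of the programs. Every subdifferential of $Q^s$ is then a nonempty polytope in $V$. We also discard the scenarios with $\tilde p^s=0$, keeping $V$ and $\rho$ unchanged.

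Write $K^s:=\partial Q^s(\tilde x)$, and let $N:=N_X(\tilde x)$ be the normal cone. The optimality condition gives

$$
R(p)=c+N+H(p),\qquad\text{where } H(p):=\sum_{s\in S}p^sK^s. \tag{A.1}
$$

### A.2 Proof of Theorem 3.1

*Proof.* Take $x^\circ\in\operatorname{ri}X^*(\tilde p)$, and let $\Gamma:=c+N_X(x^\circ)+\sum_s\tilde p^s\partial Q^s(x^\circ)$. This polyhedron contains $0$.

We claim that $0\in\operatorname{ri}\Gamma$. Otherwise, some $d$ satisfies $h_\Gamma(d)=0$ and $g^\top d<0$ for some $g\in\Gamma$. By polyhedrality, $x^\circ+\tau d$ is optimal for small $\tau>0$. So is $x^\circ-\tau d$, by the choice of $x^\circ$. This contradicts the subgradient inequality for $g$.

Hence there are $g^s\in\operatorname{ri}\partial Q^s(x^\circ)$ and $v\in\operatorname{ri}N_X(x^\circ)$ with $c+v+\bar g=0$, where $\bar g:=\sum_s\tilde p^sg^s$. The functions

$$
D^0(x):=-v^\top(x-x^\circ),\qquad D^s(x):=Q^s(x)-Q^s(x^\circ)-(g^s)^\top(x-x^\circ)
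$$

are nonnegative on $X$. Whenever $\sum_sp^sg^s=\bar g$, we have $F_p(x)-F_p(x^\circ)=D^0(x)+\sum_sp^sD^s(x)$, and therefore

$$
X^*(p)=\{x\in X: D^0(x)=0,\ D^s(x)=0\text{ for all } s\in\operatorname{supp}(p)\}. \tag{A.2}
$$

This applies to $\tilde p$, which has full support. Thus $X^*(\tilde p)\subseteq X^*(p)$ for every such $p$.

Let $E^0$ and $E^s\subseteq V$ be the direction spaces of $N_X(x^\circ)$ and $\partial Q^s(x^\circ)$. If $D^s(x)=0$, then $g^s$ maximizes $g\mapsto g^\top(x-x^\circ)$ over $\partial Q^s(x^\circ)$. Since $g^s$ is a relative interior point, $x-x^\circ$ is orthogonal to $E^s$. In the same way, $x\in X$ and $D^0(x)=0$ imply that $x-x^\circ$ is orthogonal to $E^0$. Conversely, by polyhedrality, these orthogonality conditions imply the conditions in (A.2) for $x$ close to $x^\circ$. Hence

$$
\dim X^*(p)=n_1-\dim\Big(E^0+\sum_{s\in\operatorname{supp}(p)}E^s\Big). \tag{A.3}
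$$

Choose greedily a nonempty set $J\subseteq S$ with $|J|\le j$ and $\dim\sum_{s\in J}E^s\ge\min\{j,\dim\sum_{s\in S}E^s\}$. The first sum has codimension at most $\max\{\rho-j,0\}$ in the second.

Set $w^s:=\tilde p^s$ for $s\in J$. Carathéodory's theorem for cones, applied in $V$, gives weights $w^s\ge0$ for $s\notin J$, at most $\rho$ of them nonzero, with

$$\sum_{s\notin J}w^s(g^s-\bar g)=\sum_{s\notin J}\tilde p^s(g^s-\bar g).$$

Then $p:=w/\sum_sw^s$ satisfies $\sum_sp^sg^s=\bar g$. Its support contains $J$ and has at most $\rho+j$ elements. Comparing (A.3) for $p$ and $\tilde p$ concludes the proof. □

### A.3 A Completion Lemma and a Barrier

Call a pair $(m,a)$ a *scenario segment* if $m+a$ and $m-a$ belong to the same set $K^s$. The first lemma turns weighted scenario segments into a probability vector.

**Lemma A.1.** *Let $(m_i,a_i)$ be scenario segments with weights $w_i\ge0$, for $i=1,\dots,k$. Let $\bar g\in V$, and suppose that*

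$$
(1,\bar g)-\sum_iw_i(1,m_i)\in\operatorname{cone}\Big\{(1,g):g\in\bigcup_sK^s\Big\}.
$$

*Then some probability vector $p$ with $|\operatorname{supp}(p)|\le\rho+\max\{k,1\}$ satisfies*

$$\bar g+\sum_iw_i[-a_i,a_i]\subseteq H(p).$$

*Proof.* If all $w_i$ vanish, this is Carathéodory's theorem. Otherwise, the hypothesis gives finitely many points $g_l\in\bigcup_sK^s$ and weights $t_l\ge0$ with

$$
\sum_iw_i(m_i-\bar g)+\sum_lt_l(g_l-\bar g)=0,\qquad\sum_iw_i+\sum_lt_l=1 .
$$

Minimize $\sum_lt_l$ over $t\ge0$ subject to the first equation. This system has rank at most $\rho$, so a basic optimal solution has at most $\rho$ nonzero entries. For this solution, $\tau:=\sum_iw_i+\sum_lt_l$ lies in $(0,1]$.

Give mass $w_i/\tau$ to the scenario of the $i$th segment and mass $t_l/\tau$ to the scenario of $g_l$, adding the masses of repeated scenarios. Since each $K^s$ is convex, $H(p)$ contains $\bar g+\tau^{-1}\sum_iw_i[-a_i,a_i]$. This set contains the required one. □

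The second lemma concerns the reciprocal of the characteristic function of a cone, which underlies the universal barrier of interior-point methods (Güler 1996). Let $\mathcal C$ be a closed pointed convex cone with nonempty interior in a Euclidean space of dimension $\nu$, and let $\mathcal C^*$ be its dual cone. With the convention $1/\infty=0$, set

$$
G(\sigma):=\Big(\int_{\mathcal C^*}e^{-\sigma^\top\xi}\,d\xi\Big)^{-1}.
$$

**Lemma A.2.** *The function $G$ is upper semicontinuous. It is positive exactly on $\operatorname{int}\mathcal C$, where it is smooth. Let $\sigma\in\operatorname{int}\mathcal C$, $\vartheta:=\nabla\log G(\sigma)$ and $z\in\mathcal C\setminus\{0\}$. Then:*

*(i) $\vartheta^\top\sigma=\nu$ and $\vartheta^\top z>0$;*

*(ii) $G(\sigma+z)\ge G(\sigma)$;*

*(iii) for $t:=1/(2\vartheta^\top z)$, we have $G(\sigma-tz)\ge G(\sigma)/2$, and hence $\sigma-tz\in\operatorname{int}\mathcal C$.*

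*Proof.* Semicontinuity follows from Fatou's lemma. For $\sigma\in\operatorname{int}\mathcal C$, the integrand decays exponentially on $\mathcal C^*$, which gives positivity and smoothness. Otherwise, some nonzero $\xi_0\in\mathcal C^*$ has $\sigma^\top\xi_0\le0$, and the integral diverges on a half-cylinder in direction $\xi_0$.

Let $\xi$ be a random vector with density $G(\sigma)e^{-\sigma^\top\xi}$ on $\mathcal C^*$. Then $\vartheta=\mathbb E\xi$, and $U:=z^\top\xi$ is almost surely positive. This gives $\vartheta^\top z>0$ and (ii). Since $G$ is homogeneous of degree $\nu$, Euler's identity completes (i).

The variable $U$ has a log-concave density (Prékopa 1973). Every nonnegative random variable with a log-concave density satisfies $\mathbb EU^l\le l!\,(\mathbb EU)^l$ for all integers $l\ge1$ (Karlin et al. 1961). Therefore

$$
\frac{G(\sigma)}{G(\sigma-tz)}=\mathbb Ee^{tU}\le\sum_{l\ge0}(t\,\mathbb EU)^l=2.\qquad\square
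$$

### A.4 Proof of Theorem 4.1

*Proof.* We first pass to a face on which the barrier is positive. We then choose the segments by maximization, and finally show that they absorb the cost perturbations.

**Reduction to a face.** The polytope $D:=H(\tilde p)\cap(-c-N)$ is nonempty because $0\in R(\tilde p)$. Let $\hat H$ be the smallest face of $H(\tilde p)$ containing $D$. Then $D$ meets $\operatorname{ri}\hat H$, and $\hat H=\sum_s\tilde p^s\hat K^s$ for some faces $\hat K^s$ of $K^s$. Let $E$ be the direction space of $\hat H$, and let $r:=\dim E\le\rho$.

Consider the pointed polyhedral cone $\mathcal C:=\operatorname{cone}\{(1,g):g\in\bigcup_s\hat K^s\}$ inside its linear span, whose dimension is $\nu\le\rho+1$. Let $G$ be the associated function of Lemma A.2. A point $g\in\operatorname{ri}\hat H$ can be written as $\sum_s\tilde p^sg^s$ with $g^s\in\operatorname{ri}\hat K^s$. All $\tilde p^s$ are positive, so $(1,g)\in\operatorname{int}\mathcal C$.

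**Choice of the segments.** Maximize

$$
\big|\det\nolimits_E(w_1a_1,\dots,w_ra_r)\big|\cdot G(\sigma),\qquad \sigma:=(1,\bar g)-\sum_{i=1}^rw_i(1,m_i), \tag{A.4}
$$

over $\bar g\in D$, weights $w\ge0$, and pairs $(m_i,a_i)$ whose two endpoints $m_i\pm a_i$ lie in one of the sets $\hat K^s$, subject to $\sigma\in\mathcal C$. An empty determinant equals $1$.

The constraint implies $\sum_iw_i\le1$, so the feasible set is compact and the maximum is attained. The maximum is positive: take $\bar g\in D\cap\operatorname{ri}\hat H$, vectors $a_i$ that form a basis of $E$, and small positive weights.

Fix a maximizer. Then $\sigma\in\operatorname{int}\mathcal C$. The affine function $\theta(g):=\nabla\log G(\sigma)^\top(1,g)$ is positive on the convex hull of $\bigcup_s\hat K^s$.

Multiplying all weights by a factor close to $1$ preserves feasibility, and stationarity gives $\sum_iw_i\theta(m_i)=r$. Together with Lemma A.2(i), this yields $\theta(\bar g)=r+\nu$. Moving $\bar g$ slightly toward another point of $D$ also preserves feasibility, and cannot increase $G(\sigma)$. Hence

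$$
\theta(g)\le\theta(\bar g)=r+\nu\le2\rho+1,\qquad g\in D. \tag{A.5}
$$

**Exchange of one segment.** Let $\ell_1,\dots,\ell_r$ be the coordinate functionals of $E$ in the basis $(w_ia_i)$. Take $g,g'$ in the same set $\hat K^s$, and put $m:=(g+g')/2$ and $a:=(g-g')/2$. Replace the $i$th segment by $(m,a)$, with weight $t:=1/(2\theta(m))$.

By Lemma A.2(iii) and then (ii), the new choice is feasible and keeps at least half of the value of $G$. The absolute determinant is multiplied by $t|\ell_i(a)|$. Maximality gives $t|\ell_i(a)|\le2$, that is,

$$
|\ell_i(g-g')|\le4\big(\theta(g)+\theta(g')\big). \tag{A.6}
$$

Averaging over the scenarios with weights $\tilde p^s$ extends (A.6) to all $g,g'\in\hat H$.

**Conclusion.** Lemma A.1 gives a probability vector $p$ with $|\operatorname{supp}(p)|\le2\rho$ and $\bar g+\sum_iw_i[-a_i,a_i]\subseteq H(p)$.

Let $u\in R(\tilde p)\cap-R(\tilde p)$. By (A.1), we can write $u=c+v+g$ and $-u=c+v'+g'$, with $v,v'\in N$ and $g,g'\in H(\tilde p)$. The midpoint of $g$ and $g'$ lies in $D$, so both points lie in the face $\hat H$. By (A.5) and $\theta(g')>0$, we have $\theta(g)\le2(2\rho+1)$. Applying (A.6) to $g$ and $\bar g$ gives

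$$|\ell_i(g-\bar g)|\le12(2\rho+1),\qquad i=1,\dots,r.$$

With $\varepsilon:=1/(12(2\rho+1))$, it follows that $\bar g+\varepsilon(g-\bar g)\in H(p)$. Since $\bar v:=-c-\bar g$ belongs to $N$,

$$
\varepsilon u=c+\big(\varepsilon v+(1-\varepsilon)\bar v\big)+\big(\bar g+\varepsilon(g-\bar g)\big)\in R(p).
$$

This proves the inclusion. The statement on margins follows from (2.1), because every dual unit ball is symmetric. □

### A.5 Proof of Theorem 4.2

We first define the function that replaces the determinant. Let finitely many vectors $a_i$, $i\in I$, span a Euclidean space $E$ of dimension $r\ge1$. Fix weights $\omega_i>0$ and a number $\alpha>0$. For $w\in\mathbb R^I_+$ and $\lambda\ge0$, set

$$
Z(w):=\sum_iw_i[-a_i,a_i],\qquad Y:=Z(\omega),\qquad\Delta(w,\lambda):=\{z\in E:z+\lambda Y\subseteq Z(w)\},
$$

$$
\Phi(w):=\max_{\lambda\ge0}\ \lambda^\alpha\operatorname{vol}\Delta(w,\lambda).
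$$

The set $\Delta(w,\lambda)$ is empty for $\lambda>\max_iw_i/\omega_i$. The map $\Delta$ is locally bounded and has a closed graph, so its volume is upper semicontinuous. Hence the maximum is attained and $\Phi$ is upper semicontinuous. Moreover, $\Phi$ is homogeneous of degree $r+\alpha$, and it is positive exactly when $Z(w)$ has nonempty interior.

**Lemma A.3.** *Let $\Phi(w)>0$ and let $\lambda$ attain the maximum. Then $\lambda Y\subseteq Z(w)$, and there are numbers $\gamma_i\ge0$ such that:*

*(i) $\lambda\sum_i\omega_i\gamma_i=\alpha$;*

*(ii) $\sum_iw_i\gamma_i=r+\alpha$;*

*(iii) $\Phi(w+te_i)\ge(1+t\gamma_i)\Phi(w)$ for all $i\in I$ and $t\ge-w_i$.*

*Proof.* We have $\lambda>0$, and the polytope $\Delta:=\Delta(w,\lambda)$ is symmetric about the origin with positive volume. It thus contains $0$, which gives $\lambda Y\subseteq Z(w)$.

The polytope $\Delta$ is described by the inequalities $\zeta^\top z\le h_{Z(w)}(\zeta)-\lambda h_Y(\zeta)$, where $\zeta$ ranges over the unit facet normals of $Z(w)$. Let $b_\zeta$ be the $(r-1)$-volume of the corresponding facet of $\Delta$, or $0$ if the inequality defines no facet. Set

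$$\gamma_i:=\frac{1}{\operatorname{vol}\Delta}\sum_\zeta b_\zeta\,|a_i^\top\zeta| .$$

The volume of a full-dimensional polytope given by distinct unit normals is differentiable in the right-hand sides, with partial derivatives $b_\zeta$ (Schneider 2014, Sec. 7.5). Since $h_Y(\zeta)=\sum_i\omega_i|a_i^\top\zeta|$, stationarity in $\lambda$ gives (i). The formula $r\operatorname{vol}\Delta=\sum_\zeta b_\zeta\big(h_{Z(w)}(\zeta)-\lambda h_Y(\zeta)\big)$ then gives (ii).

Statement (iii) is trivial when $a_i=0$. Otherwise, by Cauchy's projection formula, $\gamma_i\operatorname{vol}\Delta$ equals $2\|a_i\|_2$ times the $(r-1)$-volume of the projection of $\Delta$ onto $a_i^\perp$.

For $t\ge0$, the set $\Delta(w+te_i,\lambda)$ contains $\Delta+t[-a_i,a_i]$. This lengthens every chord of $\Delta$ parallel to $a_i$ by $2t\|a_i\|_2$. For $-w_i\le t<0$, it contains $\{z:z+|t|[-a_i,a_i]\subseteq\Delta\}$, by the cancellation law for Minkowski sums of compact convex sets. This shortens every such chord by at most $2|t|\|a_i\|_2$. In both cases, integrating over the projection gives $\operatorname{vol}\Delta(w+te_i,\lambda)\ge(1+t\gamma_i)\operatorname{vol}\Delta$. □

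*Proof of Theorem 4.2.* We build a family of scenario segments, select a few of them, and bound the resulting margin.

**Construction of the segments.** Let $\mathcal U:=\mu(\tilde p)\,n_1^{1/q-1}\{-1,1\}^{n_1}$. Its elements have dual norm $\mu(\tilde p)$, so $\mathcal U\subseteq R(\tilde p)$. For $u\in\mathcal U$, write

$$u=c+v(u)+\sum_s\tilde p^sg^s(u),\qquad v(u)\in N,\quad g^s(u)\in K^s .$$

For $i=(s,u)\in I:=S\times\mathcal U$, define

$$
m_i:=\frac{g^s(u)+g^s(-u)}2,\qquad a_i:=\frac{g^s(u)-g^s(-u)}2,\qquad\omega_i:=\frac{\tilde p^s}{|\mathcal U|}.
$$

Let $\bar g:=\sum_i\omega_im_i$ and $Y:=\sum_i\omega_i[-a_i,a_i]$, and let $\bar v$ be the average of the vectors $v(u)$. Since $\mathcal U$ is symmetric, $c+\bar v+\bar g=0$.

**Selection.** We claim that some $p$ with $|\operatorname{supp}(p)|\le2\rho+j$ satisfies

$$
\bar g+\lambda_0Y\subseteq H(p),\qquad\lambda_0:=\frac1{32}\Big(\frac{j+1}{\rho+j+1}\Big)^2. \tag{A.7}
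$$

Let $r:=\dim Y\le\rho$. If $r=0$, the claim follows from Lemma A.1 with zero weights. Otherwise, set $k:=r+j$ and $\alpha:=(j+1)/2$. Let $G$ be associated with $\mathcal C:=\operatorname{cone}\{(1,m_i):i\in I\}$, taken inside its span of dimension $\nu\le\rho+1$. All $\omega_i$ are positive, so $(1,\bar g)\in\operatorname{int}\mathcal C$.

With $\sigma(w):=(1,\bar g)-\sum_iw_i(1,m_i)$, maximize $\Phi(w)G(\sigma(w))$ over the vectors $w\ge0$ that have at most $k$ nonzero entries and satisfy $\sigma(w)\in\mathcal C$. This set is compact, and the maximum is positive since $k\ge r$. Fix a maximizer $w$, with $\lambda$ and $\gamma$ as in Lemma A.3, and put $\theta(g):=\nabla\log G(\sigma(w))^\top(1,g)$. Scaling $w$ gives $\sum_iw_i\theta(m_i)=r+\alpha$. By Lemma A.2(i),

$$\theta(\bar g)=r+\alpha+\nu\le2(\rho+j+1).$$

Fix $i\in I$, and let $w':=w+te_i$ with $t:=1/(2\theta(m_i))$. Then

$$\Phi(w')\ge(1+t\gamma_i)\Phi(w),\qquad G(\sigma(w'))\ge G(\sigma(w))/2 .$$

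Suppose that $w'$ has $k+1$ nonzero entries. Lemma A.3 applied at $w'$ gives numbers $\gamma'_l$, and by (ii) some index $l$ in the support has $w'_l\gamma'_l\le(r+\alpha)/(k+1)$. Setting this entry to zero does not decrease $G$. By (iii), it multiplies $\Phi$ by at least

$$\varphi:=1-\frac{r+\alpha}{k+1}=\frac{\alpha}{r+j+1}.$$

Whether or not this deletion is needed, we obtain a feasible vector whose value is at least $\varphi t\gamma_i/2$ times the maximum. Hence $\gamma_i\le4\theta(m_i)/\varphi$.

Averaging with the weights $\omega_i$ and using Lemma A.3(i) gives $\alpha/\lambda\le4\theta(\bar g)/\varphi$. Therefore

$$\lambda\ge\frac{\alpha^2}{8(\rho+j+1)^2}=\lambda_0 .$$

Thus $\lambda_0Y\subseteq Z(w)$, and Lemma A.1 proves (A.7).

**The margin.** Let $x\in X$ and $d:=x-\tilde x$. For $u\in\mathcal U$, we have $v(u)^\top d\le0$ and

$$u=\tfrac12\big(v(u)-v(-u)\big)+\sum_s\tilde p^sa_{(s,u)} .$$

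Taking $u$ uniformly in $\mathcal U$ gives $\mathbb E|u^\top d|\le-\bar v^\top d+h_Y(d)$. The subgradient inequality, (A.7), $-\bar v^\top d\ge0$ and $\lambda_0\le1$ then yield

$$
F_p(x)-F_p(\tilde x)\ge c^\top d+h_{H(p)}(d)\ge-\bar v^\top d+\lambda_0h_Y(d)\ge\lambda_0\,\mathbb E|u^\top d| .
$$

A uniform sign vector $\epsilon$ satisfies $\mathbb E|\epsilon^\top d|\ge\|d\|_2/\sqrt2$ (Szarek 1976). Since $\|d\|_2\ge n_1^{1/2-1/q}\|d\|_q$, we get $\mathbb E|u^\top d|\ge\mu(\tilde p)\|d\|_q/\sqrt{2n_1}$, which concludes the proof. □

### A.6 Proofs of Propositions 3.2 and 4.3

Both instances have $X=\mathbb R^n_+$, no first-stage equality constraints, and $\tilde x=(1,\dots,1)$. For each scenario we specify a positively homogeneous, convex, piecewise linear function $\phi^s$, and set

$$Q^s(x):=\phi^s(x-\tilde x)+\kappa\sum_{i=1}^n(x_i-2)^+ ,$$

where $(\cdot)^+$ is the positive part and $\kappa>0$ is large. This function is a maximum of finitely many affine functions $\psi_l$. It is therefore the recourse function

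$$\min\{y^+-y^-:\ y^+-y^--y_l=\psi_l(x)\text{ for all }l,\ \ y^+,y^-,y_l\ge0\},$$

and Assumption 2.1 holds. The penalty term makes the slopes span $\mathbb R^n$, so $\rho=n$. For large $\kappa$, it also makes every $X^*(p)$ a nonempty subset of $[0,2]^n$, so the boundedness assumption of Belfer et al. holds as well.

Let $\phi_p(d):=c^\top d+\sum_sp^s\phi^s(d)$. For small $d$, we have $F_p(\tilde x+d)=F_p(\tilde x)+\phi_p(d)$. By convexity, $\mu(p)=\min_{\|d\|=1}\phi_p(d)$.

*Proof of Proposition 3.2.* Take $c=0$ and $2n$ equally likely scenarios with

$$
\phi^i(d):=-n\,d_i,\qquad\phi^{n+i}(d):=\sum_{l=1}^nd_l+\tfrac12|d_i|,\qquad i=1,\dots,n.
$$

Then $\phi_{\tilde p}(d)=\|d\|_1/(4n)$, so $\tilde x$ is the unique optimum.

Suppose that $\phi_p\ge0$, and let $\tau:=\sum_ip^{n+i}$. The direction $(1,\dots,1)$ shows that $\tau>0$. If $p^i=0$ for some $i\le n$, then $\phi_p(-e_i)\le-\tau/2<0$, a contradiction. Hence $|\operatorname{supp}(p)|=n+|J|$, where $J:=\{i:p^{n+i}>0\}$ is nonempty.

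On the subspace $\{d:d_i=0\text{ for }i\in J\}$, the function $\phi_p$ is linear and nonnegative, so it vanishes. Thus $\dim X^*(p)\ge n-|J|=2n-|\operatorname{supp}(p)|$. □

*Proof of Proposition 4.3.* Let $r:=n-1$ and write $d=(z,t)\in\mathbb R^r\times\mathbb R$. Let $B\subseteq\mathbb R^r$ be the unit ball of the norm dual to $\ell_q$. Choose a finite set $\mathcal B\subseteq B$ whose convex hull contains $B/2$.

Take $c:=(0,\dots,0,1)$, with one scenario for each $i\in\{1,\dots,r\}$ and one for each $\beta\in\mathcal B$. With $L:=2|S|$, set

$$
\phi^i(z,t):=-2L|\mathcal B|\,z_i,\qquad\phi^\beta(z,t):=2L\sum_{i=1}^rz_i+L(\beta^\top z-t)^+ .
$$

**The initial margin.** Under uniform probabilities, the linear terms of the scenarios cancel. Put $\psi(z):=\max_{\beta\in\mathcal B}\beta^\top z\ge\|z\|_q/2$. Then

$$
\phi_{\tilde p}(z,t)\ge t+2(\psi(z)-t)^+=\max\{t,2\psi(z)-t\}\ge\max\{|t|,\psi(z)\}\ge\frac{|t|+\|z\|_q}{3}.
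$$

Hence $\mu(\tilde p)\ge1/3$.

**Structure of a reduction.** Let $|\operatorname{supp}(p)|\le k$. We may assume that $\mu:=\mu(p)>0$. Let $\tau:=\sum_\beta p^\beta$. From $\phi_p(0,-1)=L\tau-1$ we get $L\tau\ge1$. If $p^i=0$ for some $i$, then $\phi_p(-e_i,1)=1-2L\tau<0$, a contradiction. All $r$ scenarios of the first kind are thus selected, and $\mathcal B':=\{\beta:p^\beta>0\}$ has $k'\le k-r$ elements.

For some $g\in\mathbb R^r$, we can write

$$\phi_p(z,t)=t+g^\top z+L\sum_\beta p^\beta(\beta^\top z-t)^+ .$$

Taking $t=\max_{\beta\in\mathcal B'}\beta^\top z$ gives $\max_{\beta\in\mathcal B'}(\beta+g)^\top z\ge\mu\|z\|_q$ for all $z$. Equivalently,

$$
\mu B\subseteq g+\operatorname{conv}\mathcal B'. \tag{A.8}
$$

**Proof of (4.1).** We use the fact that a polytope with few vertices is far from symmetric (Gluskin and Litvak 2002), and include the argument. By (A.8), $-g\in B$. The $r\times k'$ matrix $\Xi$ with columns $\beta+g$, $\beta\in\mathcal B'$, therefore has its columns in $2B$. It has rank $r$, again by (A.8).

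Each column multiplied by $-\mu/2$ lies in $\mu B$, and so is a convex combination of the columns. This gives a column-stochastic matrix $\Lambda$ with $\Xi(\Lambda+\frac\mu2\mathrm{Id})=0$. The matrix $\Lambda+\frac\mu2\mathrm{Id}$ has rank at most $k'-r$, and its eigenvalues have modulus at most $1+\mu/2$. Its trace is at least $k'\mu/2$. Hence $k'\mu/2\le(k'-r)(1+\mu/2)$, that is,

$$\mu\le\frac{2(k'-r)}r\le\frac{2(k-2n+2)}{n-1}.$$

Together with $\mu(\tilde p)\ge1/3$, this proves (4.1).

**Proof of (4.2).** For $q\le2$, the ball $B$ contains the cube $r^{1/q-1}[-1,1]^r$ and lies in the Euclidean ball of radius $r^{1/q-1/2}$. The convex hull of $k'\ge r$ points of the Euclidean unit ball of $\mathbb R^r$ has volume at most $\big(C_0\sqrt{\log(1+k'/r)}/r\big)^r$, where $C_0$ is an absolute constant (Bárány and Füredi 1988, Carl and Pajor 1988). Comparing volumes in (A.8) gives

$$
2\mu\,r^{1/q-1}\le C_0\,r^{1/q-3/2}\sqrt{\log(1+k/r)} .
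$$

Since $r\ge n/2$, $k\ge2n$ and $\mu(\tilde p)\ge1/3$, inequality (4.2) follows. □

## References

Imre Bárány and Zoltán Füredi. Approximation of the sphere by polytopes having few vertices. *Proceedings of the American Mathematical Society*, 102(3):651–659, 1988.

Imre Bárány, Meir Katchalski, and János Pach. Quantitative Helly-type theorems. *Proceedings of the American Mathematical Society*, 86(1):109–114, 1982.

Joshua Batson, Daniel A. Spielman, and Nikhil Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

Adrien Belfer, Luce Brotcorne, Henri Lefebvre, and Marius Roland. Explaining first-stage decisions of two-stage stochastic programs: Modeling, reformulations and solution methods. Preprint.

Parth Brahmbhatt and Styliani Avraamidou. Enhancing interpretability of stochastic programming solutions: A multiparametric approach, 2026. Preprint, arXiv:2608.30137.

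James V. Burke and Michael C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31(5):1340–1359, 1993.

Bernd Carl and Alain Pajor. Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae*, 94:479–504, 1988.

Valerii V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

Omer Friedland. Variational sparsification, functional Helly theorems, and distance to the cube, 2026. Preprint, arXiv:2610.36917.

Efim D. Gluskin and Alexander E. Litvak. On the asymmetry constant of a body with few vertices. *Geometriae Dedicata*, 90:45–48, 2002.

Osman Güler. Barrier functions in interior point methods. *Mathematics of Operations Research*, 21(4):860–885, 1996.

Steve Hanneke, Shay Moran, Alexander Shlimovich, and Amir Yehudayoff. Data selection for ERMs, 2025. arXiv:2504.14572.

Grigory Ivanov. A colorful Steinitz theorem with different centers, 2026. Preprint, arXiv:2609.21927.

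Grigory Ivanov and Márton Naszódi. Quantitative Steinitz theorem: A polynomial bound. *Bulletin of the London Mathematical Society*, 56(2):796–802, 2024.

Samuel Karlin, Frank Proschan, and Richard E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific Journal of Mathematics*, 11(3):1023–1033, 1961.

András Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

Tushar Rathi, Rishabh Gupta, Jose Pinto, and Qi Zhang. Enhancing explainability of stochastic programming solutions via scenario and recourse reduction. *Optimization and Engineering*, 25(2):795–820, 2024.

Victor Reis and Thomas Rothvoss. Linear-size $\ell_1$ sparsifiers, 2026. Preprint, arXiv:2606.28147.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Rolf Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition, 2014.

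Ernst Steinitz. Bedingt konvergente Reihen und konvexe Systeme (Schluß). *Journal für die reine und angewandte Mathematik*, 146:1–52, 1916.

Stanisław J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58(2):197–208, 1976.
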